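# Latent Utility Q-Learning without a Preference Model: Sharp Regret Rates from a Single Satisfaction Rating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Utility Q-Learning estimates a dynamic treatment regime for patients who weight $d$ outcomes by unobserved preferences. Its regret bound contains the error of a preference estimator, and that error has been controlled only under a correct parametric model with a known preference distribution. We remove this requirement. Suppose that expected satisfaction at the end of the study is an unknown monotone function of utility, and that the outcome distribution covers a cube centered on the diagonal. With no model for the preferences, the questionnaires or the link, the preference term in the regret bound can be taken to be $\rho_n=\{(\log n)^{d+1}/n\}^{\beta/(2\beta+p)}$. Here $p$ is the number of continuous variables that predict preference, and $\beta$ is the smoothness in those variables. Under a margin condition with exponent $\alpha$, the term becomes $\rho_n^{1+\alpha}$. A lower bound matches it, including the power of the logarithm, whenever $\alpha\beta\le p$. A safeguarded variant retains the parametric guarantee when a working model is correct.

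## 1. Introduction

Two patients with the same back pain may want different things from treatment. One hopes to return to work, and the other to sleep through the night. A dynamic treatment regime (DTR) that serves both must combine several outcomes using weights that no trial records directly. Sequential multiple assignment randomized trials (SMARTs), such as the BEST study of chronic low back pain, collect indirect evidence instead: questionnaires during treatment and a satisfaction rating at the end.

Butler et al. (2018) used an item response model to turn questionnaires into single-stage treatment rules. Zhong and Wang (2026) combine such a model with multi-stage decision trees. Zitovsky et al. (2023) introduced Latent Utility Q-Learning (LUQ-Learning), which allows any finite number of stages and outcomes. Their main result, Theorem 4.2, bounds the regret by
$$O_p(r_{E,n}+r_{Y,n}+r_{V,n}),\tag{1}$$
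where the three terms are assumed rates for the posterior mean preference, the outcome regression and the value regressions.

The last two rates concern regressions of observable quantities. The first concerns a variable that is never seen, and it is verified only for a correct parametric response model with a known preference distribution. This restriction matters. In their experiment with a wrong preference distribution, the reported error of the posterior mean moves from 6.74 to 6.27 as $n$ grows from 300 to 4800. With the correct distribution it falls from 1.78 to 0.50. They list identification beyond parametric models as an open problem.

A rating driven by a latent linear utility is a random coefficient model, and the closest earlier work lies in that literature. Gautier and Kitamura (2013) estimate the coefficient density using regressors with full support. Lewbel (2000) integrates over a special regressor whose range drives the response probability from zero to one, and Khan and Tamer (2010) show that the resulting rates depend on tail behavior. With bounded regressors, Fox et al. (2012) identify moments from derivatives at the origin when the link is known. Chernozhukov et al. (2019) and Allen and Rehbeck (2020) allow an unknown smooth link; see also Gaillac and Gautier (2021). Recent estimators of a mean preference use comparisons that can be posed in every direction (Ge et al. 2026) or response times (Echenique et al. 2026). We know of no earlier minimax rate for the mean coefficient with bounded regressors and an unknown link.

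We propose *Diagonal LUQ-Learning*. Because preference weights sum to one, raising every outcome by $t$ raises every patient's utility by $t$. Averaging ratings along this diagonal direction therefore smooths the unknown link without disturbing the preference distribution. The smoothed surface can be approximated extremely well by a polynomial of degree about $\log n$, even if the link jumps. Its gradient on the diagonal is proportional to the posterior mean preference.

We make three contributions.

1. We replace the assumed rate $r_{E,n}$ in (1) by an explicit rate $\rho_n$, proved under nonparametric conditions. For discrete preference information, $\rho_n=\{(\log n)^{d+1}/n\}^{1/2}$.
2. We show that no learner improves on this term, even one that knows the link and the outcome distribution. Relative to observing preferences in the training sample, the loss in sample size is a factor of exact order $(\log n)^{d+1}$.
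3. We give variants for use with a parametric working model and with ordinal outcomes.

Sections 2 and 3 give the setting and assumptions. Section 4 contains the method and its guarantees, Section 5 relates them to two trial designs, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2. Notation and Setup

We use the framework of Zitovsky et al. (2023). There are $K<\infty$ decision points and $n$ i.i.d. trajectories. At stage $k$ we record covariates $\mathbf X_k$ and questionnaire responses $\mathbf W_k$, and then an action $A_k$ from a finite feasible set. The history $\mathbf H_k$ contains everything recorded before $A_k$. The study ends with an outcome $\mathbf Y\in\mathbb R^d$, $d\ge2$, and a response $\mathbf W_{K+1}$. The *rating* $S\in[0,1]$ is a chosen function of $\mathbf W_{K+1}$.

The latent preference $\mathbf E$ lies in the probability simplex $\mathcal E\subset\mathbb R^d$. A regime $\pi$ has value $V_1(\pi)=\mathbb E[\mathbf E^\top\mathbf Y^*(\pi)]$, where $\mathbf Y^*(\pi)$ is the potential outcome. Its regret is $R(\pi)=V_1(\pi^{opt})-V_1(\pi)$.

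Write $\bar{\mathbf e}(h)=\mathbb E[\mathbf E\mid \mathbf H_K=h]$ and $\boldsymbol\mu(h,a)=\mathbb E[\mathbf Y\mid \mathbf H_K=h,A_K=a]$. We take the coordinates of $\boldsymbol\mu$ to be bounded by $M$ in absolute value. With maxima taken over feasible actions, define
$$Q_K=\bar{\mathbf e}^\top\boldsymbol\mu,\qquad V_k(h)=\max_aQ_k(h,a),\qquad Q_k(h,a)=\mathbb E[V_{k+1}(\mathbf H_{k+1})\mid \mathbf H_k=h,A_k=a]\quad(k<K).$$
The gap of an action is $\Delta_k(h,a)=V_k(h)-Q_k(h,a)$.

Let $\mathbf Z$ be a known function of $\mathbf H_K$ that carries its information about preference. It may be the whole history. It takes values $z=(x,v)$ in $\mathcal Z=[0,1]^p\times\mathcal V$, where $\mathcal V$ is finite and $p\ge0$. Let $\lambda$ be the product of Lebesgue and counting measure on $\mathcal Z$.

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. The Hölder ball $\Sigma(\beta,L)$ contains the functions on $[0,1]^p$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. When $p=0$, the cube is a point of mass one and we take $\beta=L=1$. We write $\|\cdot\|_P$ for the $L^2$ norm under the observed-data law, with fitted functions held fixed. Finally, set
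$$\rho_n=\left\{\frac{(\log n)^{d+1}}{n}\right\}^{\beta/(2\beta+p)}.$$

## 3. Assumptions

We use the causal assumptions of Zitovsky et al. (2023) in the following form.

- **(A1)–(A2) Consistency and SUTVA.** Observed variables equal their potential versions under the treatments received, and each treatment has one version.
- **(A3) Positivity.** Every feasible action has conditional probability at least $c>0$.
- **(A4) Sequential Randomization.** Given $\mathbf H_k$, the action $A_k$ is independent of $\mathbf E$ and all potential variables jointly.
- **(A5) Preference Independence.** $\mathbf E\perp\!\!\!\perp(A_K,\mathbf Y)\mid\mathbf H_K$.

The joint form of (A4) justifies backward induction and holds by design in a SMART. The next three conditions take the place of a preference model.

- **(B1) Monotone Rating.** The law of $\mathbf E$ given $\mathbf H_K$ is $\Lambda_{\mathbf Z}$, and
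$$\mathbb E[S\mid\mathbf H_K,\mathbf Y,\mathbf E]=g_{\mathbf Z}(\mathbf E^\top\mathbf Y).$$
For each $z$, $\Lambda_z$ is an unknown probability measure on $\mathcal E$. The unknown link $g_z:\mathbb R\to[0,1]$ is nondecreasing and right-continuous, with $g_z(5/8)-g_z(3/8)\ge\kappa>0$.
- **(B2) Outcome Coverage.** On $\mathcal Z\times[0,1]^d$, the law of $(\mathbf Z,\mathbf Y)$ is at least $c_0\,\lambda\otimes\mathrm{Leb}$, for some $c_0>0$.

By (A5) and (B1), $\bar{\mathbf e}$ is a function of $z$, and the observable rating surface is
$$m(z,\mathbf y):=\int g_z(\mathbf e^\top\mathbf y)\,\Lambda_z(d\mathbf e)=\mathbb E[S\mid\mathbf Z=z,\mathbf Y=\mathbf y].\tag{2}$$

- **(B3) Smoothness in the History.** For all $v$, $j$ and $\mathbf y\in[0,1]^d$, the functions $x\mapsto\bar e_j(x,v)$ and $x\mapsto m((x,v),\mathbf y)$ belong to $\Sigma(\beta,L)$.

Condition (B1) includes logistic, proportional-odds and deterministic threshold responses. The preference law may have atoms. The unit cube in (B2) is a normalization: a common increasing affine change of the outcomes leaves $\pi^{opt}$ unchanged, so any cube $[a_0,a_1]^d$ will do if the link increases in its middle quarter. Outcomes may also fall outside the cube. Condition (B3) is vacuous when $p=0$. We assume no smoothness in $\mathbf y$ and none for the density of $(\mathbf Z,\mathbf Y)$.

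Faster rates use a margin condition, as in Audibert and Tsybakov (2007), Qian and Murphy (2011) and Hu et al. (2021).

- **(M) Margin.** $P\{0<\Delta_k(\mathbf H_k,A_k)\le t\}\le C_0t^\alpha$ for all $t>0$ and all $k$.

This always holds with $\alpha=0$ and $C_0=1$.

## 4. Methodology and Theoretical Guarantees

### 4.1 Diagonal LUQ-Learning

We estimate each coordinate of $\bar{\mathbf e}(z_0)$, up to a common positive factor, by a weighted sum of ratings. Fix $z_0=(x_0,v_0)$ and a coordinate $j$.

*A kernel in the outcomes.* Let $N=\lceil\log n\rceil$. Let $\phi$ be the convolution of $1_{[1/4,3/4]}$ with $N+2$ copies of the uniform density on $\{|t|\le 1/(8(N+2))\}$. This is the classical Ehrenpreis cutoff (Hörmander 1990, Chapter 1). Let $\mathsf L_0,\mathsf L_1,\dots$ be the orthonormal Legendre polynomials on $[-1/64,1/64]$. Choose any $l\ne j$ and put
$$\psi_r(s)=\sum_{i=0}^N\mathsf L_i^{(r)}(0)\,\mathsf L_i(s)\,1\{|s|\le 1/64\},\qquad r=0,1,$$
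$$w_j(\mathbf y)=\phi(y_l)\,\psi_1(y_j-y_l)\prod_{i\ne j,l}\psi_0(y_i-y_l).$$
This kernel averages along the diagonal and differentiates across it. It is supported in $\mathcal Y_0=[0,15/16]^d$.

*A kernel in the history.* Partition $[0,1]^p$ into cubes of side $b=1/\lceil\rho_n^{-1/\beta}\rceil$, and let $B$ be the cube containing $x_0$. Let $\mathcal K$ be the polynomial of degree at most $\ell$ satisfying $\int_B\mathcal K\mathsf q=\mathsf q(x_0)$ for every polynomial $\mathsf q$ of degree at most $\ell$. Define
$$\mathcal Lf=\int_B\int\mathcal K(x)\,w_j(\mathbf y)\,f(x,\mathbf y)\,d\mathbf y\,dx.\tag{3}$$

*Balancing weights.* The design density is unknown, so we estimate (3) by minimax linear weights, following Donoho (1994), Armstrong and Kolesár (2021) and Hirshberg and Wager (2021).

Let $\mathcal C$ contain all functions $\mathbf y\mapsto\int g(\mathbf e^\top\mathbf y)\Lambda(d\mathbf e)$ on $\mathcal Y_0$, where $g:\mathbb R\to[0,1]$ is nondecreasing and $\Lambda$ is a probability measure on $\mathcal E$. Let $\mathcal M$ contain the continuous functions $f$ on $[0,1]^p\times\mathcal Y_0$ such that every $f(x,\cdot)$ is in $\mathcal C$ and every $f(\cdot,\mathbf y)$ is in $\Sigma(\beta,L)$.

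Write $\mathbf Z_i=(x_i,v_i)$ and $\Omega=B\times\{v_0\}\times\mathcal Y_0$. With sums restricted to subjects for whom $(\mathbf Z_i,\mathbf Y_i)\in\Omega$, set
$$\mathrm{Imb}(\gamma)=\sup_{f\in\mathcal M}\Big|\frac1n\sum_i\gamma_if(x_i,\mathbf Y_i)-\mathcal Lf\Big|,\qquad \hat\gamma=\arg\min_\gamma\Big\{\mathrm{Imb}(\gamma)^2+\frac1{n^2}\sum_i\gamma_i^2\Big\}.\tag{4}$$
The objective is strictly convex and coercive, and $\mathcal M$ is separable in the uniform norm. Hence the minimizer is unique and measurable.

> **Algorithm 1: Diagonal LUQ-Learning**
>
> 1. For each required $z$ and each $j$, solve (4) and set $\hat\theta_j(z)=n^{-1}\sum_i\hat\gamma_iS_i$.
> 2. Set $\hat e_j=\hat\theta_j^+/\sum_{j'}\hat\theta_{j'}^+$, where $\theta^+=\max(\theta,0)$. If the denominator is zero, set $\hat{\mathbf e}=\mathbf 1/d$.
> 3. Regress $\mathbf Y$ on $(\mathbf H_K,A_K)$ to obtain $\hat{\boldsymbol\mu}$, and set $\widehat Q_K=\hat{\mathbf e}^\top\hat{\boldsymbol\mu}$.
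> 4. For $k=K-1,\dots,1$, regress $\widehat V_{k+1}=\max_a\widehat Q_{k+1}(\mathbf H_{k+1},a)$ on $(\mathbf H_k,A_k)$ to obtain $\widehat Q_k$.
> 5. Return $\hat\pi_k(h)\in\arg\max_a\widehat Q_k(h,a)$ for each $k$.

Steps 3–5 are those of LUQ-Learning. We first address identification, then preference estimation, and then regret. The first result adapts the derivative argument of Fox et al. (2012) and Allen and Rehbeck (2020) to links that need not be differentiable.

**Proposition 4.1 (Identification).** *Under (A5), (B1) and (B2), the observed-data law determines $\bar{\mathbf e}(z)$ for $\lambda$-almost every $z$. It also determines $\Lambda_z$ for almost every $z$ at which $g_z$ is not a polynomial on $(0,1)$.*

**Theorem 4.2 (Preference Estimation).** *Assume (A5) and (B1)–(B3). For every $q\ge2$ there is a constant $C$, depending only on $q,d,p,\beta,L,c_0,\kappa$, such that for all $n\ge2$,*
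$$\sup_{z\in\mathcal Z}\mathbb E\|\hat{\mathbf e}(z)-\bar{\mathbf e}(z)\|_1^q\le C\rho_n^q.$$

The bound (1) rests on three rate conditions. For a preference estimator $\tilde{\mathbf e}$ and the regressions in Steps 3–4, they are:

- **(V1)** $\|\tilde{\mathbf e}-\bar{\mathbf e}\|_P=O_p(r_{E,n})$.
- **(V2)** $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_P=O_p(r_{Y,n})$.
- **(V3)** $\sum_{k<K}\|\widehat Q_k-\mathbb E[\widehat V_{k+1}\mid\mathbf H_k,A_k]\|_P=O_p(r_{V,n})$.

Our main result does not use (V1).

**Theorem 4.3 (Regret without a Preference Model).** *Assume (A1)–(A5), (B1)–(B3), (V2) and (V3). The output of Algorithm 1 satisfies*
$$R(\hat\pi)=O_p(\rho_n+r_{Y,n}+r_{V,n}).$$
*More generally, under (M),*
$$R(\hat\pi)=O_p\Big(\rho_n^{1+\alpha}+(r_{Y,n}+r_{V,n})^{2(1+\alpha)/(2+\alpha)}\Big).\tag{5}$$
*If Steps 3–4 use exact conditional expectations, then $\mathbb ER(\hat\pi)\le C\rho_n^{1+\alpha}$, uniformly over all models that satisfy the assumptions with the same constants.*

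The preference term cannot be improved.

**Theorem 4.4 (Matching Lower Bound).** *Fix $K\ge1$, $d\ge2$, $p\ge0$, $\beta>0$ and $\alpha\ge0$ with $\alpha\beta\le p$. There are constants $C_0,c_*>0$ such that, for every large $n$, some finite family $\mathcal F_n$ of models has the following properties.*

1. *Every member satisfies (A1)–(A5), (B1)–(B3) and (M), with $c=1/2$, $c_0=L=M=1$ and $\kappa=1/10$.*
2. *All members share the law of $(\mathbf H_K,A_K,\mathbf Y)$ and the link $g_0(u)=5/4-1/(1+u)$, $0\le u\le1$.*
3. *Every learner $\hat\pi$ satisfies*
$$\max_{P\in\mathcal F_n}P\{R(\hat\pi)\ge c_*\rho_n^{1+\alpha}\}\ge 1/8.$$

Thus, when the law of $(\mathbf H_K,A_K,\mathbf Y)$ is supplied to the learner, the minimax expected regret has exact order $\rho_n^{1+\alpha}$ for $\alpha\beta\le p$. When that law is estimated, the same order is attained in probability whenever the second term of (5) is no larger than the first. For example, with finitely many histories and bounded outcomes, cell averages give $r_{Y,n}=r_{V,n}=n^{-1/2}$. The optimal rate without a margin condition is then $\{(\log n)^{d+1}/n\}^{1/2}$.

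If $\mathbf E$ were recorded in the training sample, the optimal rate for $\bar{\mathbf e}$ would be $n^{-\beta/(2\beta+p)}$ (Stone 1982). The rate $\rho_n$ is this rate at sample size $n/(\log n)^{d+1}$. The $d-1$ directions across the diagonal contribute one logarithm each, and differentiation contributes two more. Logarithmic factors of this kind also arise in estimating analytic functions (Golubev et al. 1996), although here $m$ need not even be continuous in $\mathbf y$.

### 4.2 Safeguarded and Ordinal Variations

An analyst may already have an $\mathcal E$-valued estimator $\tilde{\mathbf e}$ from a parametric model. Let $\|\cdot\|_{\rm val}$ be the empirical $L^2$ norm over $n$ independent validation histories, and let $t_n\to\infty$ arbitrarily slowly. Define
$$\check{\mathbf e}=\begin{cases}\tilde{\mathbf e},&\text{if }\|\tilde{\mathbf e}-\hat{\mathbf e}\|_{\rm val}\le t_n\rho_n,\\ \hat{\mathbf e},&\text{otherwise.}\end{cases}$$

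**Corollary 4.5 (Safeguarded LUQ-Learning).** *Let $\check\pi$ result from Steps 3–5 with $\check{\mathbf e}$ in place of $\hat{\mathbf e}$. Assume the conditions of Theorem 4.3 and (M). Let $\tilde{\mathbf e}$ satisfy (V1) with an unknown rate $r_{E,n}$, possibly equal to one. Then*
$$R(\check\pi)=O_p\Big(\big[\min\{r_{E,n},t_n\rho_n\}+r_{Y,n}+r_{V,n}\big]^{2(1+\alpha)/(2+\alpha)}\Big).$$

At $\alpha=0$ this bound is never worse than (1). With $t_n\rho_n\to0$, its preference term vanishes even when the parametric model is wrong.

Many outcomes are recorded on an ordinal scale. For an integer $J\ge2$, let $[\mathbf y]=\lfloor J\mathbf y\rfloor/J$ coordinatewise, and consider the following substitute for (B2).

- **(B2′) Grid Coverage.** $P(\mathbf Z\in \cdot\,,\mathbf Y=\mathbf y)\ge c_0J^{-d}\lambda(\cdot)$ for each $\mathbf y\in\{0,1/J,\dots,1-1/J\}^d$.

**Proposition 4.6 (Ordinal Outcomes).** *Replace (B2) by (B2′). Take $N=\lceil\log\min(n,J)\rceil$ and use $f(x,[\mathbf y])$ in (3). Then Theorems 4.2 and 4.3 hold with $\rho_n$ replaced by*
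$$\rho_n+J^{-1}(\log J)^{(d+1)/2},$$
*with constants independent of $J$. Conversely, two models satisfying these assumptions with $\alpha=0$ generate identical data, and every learner has expected regret at least $1/(128J)$ under one of them.*

### 4.3 Policy Implementation in Practice

**Remark 4.1 (Coverage of the Diagonal).** An arbitrary open set of outcomes cannot replace the cube in (B2). Let $d=2$ and $\mathbf Y\in[0,1/2]\times[1/2,1]$. Let $\mathbf E=(1,0)$ with probability $\eta\in[1/3,2/3]$ and $\mathbf E=(0,1)$ otherwise. On $[0,1]$, take $g(1/2)=1/2$, with slope $1/(3\eta)$ to the left of $1/2$ and slope $1/\{3(1-\eta)\}$ to the right. Then $m(\mathbf y)=1/2+(y_1+y_2-1)/3$ for every $\eta$. Binary ratings therefore reveal nothing about $\eta$.

**Remark 4.2 (Role of the Instruments).** Ratings are needed only in the training sample. Questionnaires enter as predictors, so their response distributions need not be specified. Patients may also have individual monotone response styles. If these are independent of $(\mathbf E,\mathbf Y,\mathbf H_K)$ given $\mathbf Z$, then $g_z$ is their conditional average.

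## 5. Application to the CATIE and BEST Designs

We check the assumptions analytically in the two simulation designs of Zitovsky et al. (2023), treating their design constants as fixed.

The CATIE design has one stage, two conditionally Gaussian outcomes, ten binary items and a Poisson satisfaction count $W_2$. Take $\mathbf Z$ to be the ten items and $S=1\{W_2>0\}$. Then $p=0$ and the link is strictly increasing. The outcome is independent of $\mathbf Z$ and has a positive continuous density, so (B1)–(B3) hold. After truncating the covariates so that $\boldsymbol\mu$ is bounded, Theorem 4.3 gives
$$R(\hat\pi)=O_p\{n^{-1/2}(\log n)^{3/2}+r_{Y,n}\}.$$
The learner does not use the normal latent trait, the logistic item model or the Poisson link. If $r_{Y,n}$ is polynomially slower than $n^{-1/2}$, as is usual in nonparametric regression, this bound has the same order as (1) with all three specified correctly.

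The BEST design has finitely many histories, a proportional-odds rating and three outcomes scored from 0 to 10. With $\mathbf Z=\mathbf H_2$ and the scores divided by ten, it satisfies (B1), (B2′) and (B3) with $J=10$. Our constants are too large for the upper bound to be numerically useful at this resolution. Proposition 4.6 does show that, on a fixed ordinal scale, consistency requires information beyond a monotone rating.

## 6. Discussion

One monotone satisfaction rating can replace the parametric preference model in LUQ-Learning, provided the outcomes cover a cube on the diagonal. We have determined the exact order of the resulting regret term. Conditions (B1)–(B3) are substitutes for the assumed rate (V1), and they do not follow from (A1)–(A5).

Several questions remain. The estimator uses $\beta$ and $L$, and we have not studied adaptation. Program (4) is convex, but its inner supremum is infinite-dimensional and we make no claim about running time. We do not claim that the regression term in (5) is optimal. The ordinal bounds differ by a power of $\log J$. Finally, Proposition 4.1 identifies the full posterior that modal and robust policies require, but we have not derived rates for those policies.

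---

# Supplementary Material: Proof of Theoretical Results

Constants $C$ depend only on the fixed constants in the assumptions and on the moment order $q$. We write $\|\cdot\|_{(q)}$ for the $L^q$ norm over the training sample, $\mathbb P_n$ for the empirical measure and $\mathcal N$ for covering numbers. It suffices to treat large $n$. Then
$$\tfrac12\rho_n^{1/\beta}\le b\le\rho_n^{1/\beta},\qquad \frac{(\log n)^{d+1}}{nb^p}\le C\rho_n^2,\tag{S1}$$
and both $1/b$ and $nb^p$ exceed a fixed positive power of $n$. Rescaling $B$ to the unit cube shows that $|\mathcal K|\le Cb^{-p}$ on $B$.

## S.1 Diagonal LUQ-Learning

**Proof of Proposition 4.1.** By (B2), for almost every $z$ the observed law determines $m(z,\cdot)$ almost everywhere on $[0,1]^d$. For $\varphi\in C_c^\infty(0,1)$, put $G(s)=\int\varphi(u-s)g_z(u)\,du$. Since $\mathbf e^\top\mathbf 1=1$,
$$\int\varphi(t)\,m(z,t\mathbf 1+\xi)\,dt=\int G(\mathbf e^\top\xi)\,\Lambda_z(d\mathbf e).$$
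The left side is determined for almost every small $\xi\in\mathbb R^d$, and the right side is smooth. Differentiating at zero therefore determines $G^{(i)}(0)\int\mathbf e^\iota d\Lambda_z$ for every multi-index with $|\iota|=i$. Since $\sum_{|\iota|=i}(i!/\iota!)\,\mathbf e^\iota=1$, it also determines $G^{(i)}(0)$.

Thus the moments of order $i$ are identified if $G^{(i)}(0)\ne0$ for some $\varphi$. This holds whenever the $i$th distributional derivative of $g_z$ is nonzero on $(0,1)$. It holds for $i=1$ by (B1), and for all $i$ if $g_z$ is not a polynomial. Moments determine a measure on a compact set. ∎

The proof of Theorem 4.2 uses two lemmas. Both hold for any integer $1\le N\le\lceil\log n\rceil$.

**Lemma S.1.** *We have $\|w_j\|_1\le\|w_j\|_2\le CN^{(d+1)/2}$ and $\|w_j\|_\infty\le CN^{2d}$. For every measurable $g:\mathbb R\to[0,1]$ and every $\mathbf e\in\mathcal E$,*
$$\Big|\int w_j(\mathbf y)\,g(\mathbf e^\top\mathbf y)\,d\mathbf y-e_j\tau_g\Big|\le CN^{(d+1)/2}\exp(-N),\qquad \tau_g:=-\int\phi'g.$$
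*Moreover, $\|\phi'\|_1\le2$, and $\tau_g\ge\kappa$ for every link in (B1).*

*Proof.* The standard Legendre polynomials satisfy $|P_i|\le1$ on $[-1,1]$, together with
$$P_{2i+1}(0)=0,\qquad |P_{2i}(0)|=4^{-i}\tbinom{2i}{i}\le (i+1)^{-1/2},\qquad P_i'(0)=iP_{i-1}(0).$$
After normalization, $|\mathsf L_i^{(r)}(0)|\le C(i+1)^r$ for $r=0,1$, and $\|\mathsf L_i\|_\infty\le C(i+1)^{1/2}$. Hence $\|\psi_r\|_2^2\le CN^{2r+1}$ and $\|\psi_r\|_\infty\le CN^{r+3/2}$.

Use the coordinates $t=y_l$ and $\xi_i=y_i-y_l$ for $i\ne l$. The Jacobian is one, and $w_j=\phi(t)\Psi(\xi)$ with
$$\Psi(\xi)=\psi_1(\xi_j)\prod_{i\ne j,l}\psi_0(\xi_i),\qquad \|\Psi\|_1\le\|\Psi\|_2\le CN^{(d+1)/2}.$$
The cutoff satisfies $0\le\phi\le1$, equals one on $[3/8,5/8]$, and vanishes outside $[1/8,7/8]$. This gives the norm bounds and shows that $w_j$ is supported in $[7/64,57/64]^d\subset\mathcal Y_0$. For a link in (B1), integration by parts gives $\tau_g=\int\phi\,dg\ge\kappa$. The derivative $\phi'$ is a difference of two probability densities, so $\|\phi'\|_1\le2$.

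The derivative of each uniform density in the definition of $\phi$ is a signed measure of total variation $8(N+2)$. Placing one derivative on each of $N+1$ such factors shows that $\phi\in C^{N+1}$ and $\|\phi^{(N+1)}\|_1\le\{8(N+2)\}^{N+1}$.

Put $G(s)=\int\phi(u-s)g(u)\,du$. Then $G'(0)=\tau_g$ and $|G^{(N+1)}|\le\{8(N+2)\}^{N+1}$. For $|s|\le1/64$, the error of the Taylor polynomial of degree $N$ at zero is at most
$$\frac{\{(N+2)/8\}^{N+1}}{(N+1)!}\le\exp(1)\Big\{\frac{\exp(1)}8\Big\}^{N+1}\le\exp(-N).$$
Finally,
$$\int w_j(\mathbf y)\,g(\mathbf e^\top\mathbf y)\,d\mathbf y=\int\Psi(\xi)\,G\Big(\sum_{i\ne l}e_i\xi_i\Big)d\xi,$$
and the argument of $G$ has absolute value at most $1/64$ on the support of $\Psi$. By orthonormality, $\int\Psi\mathsf q=\partial_j\mathsf q(0)$ for every polynomial $\mathsf q$ of degree at most $N$. The Taylor polynomial therefore contributes exactly $e_j\tau_g$, and the remainder contributes at most $\|\Psi\|_1\exp(-N)$. ∎

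We use two results from van der Vaart and Wellner (1996).

**(E1)** (Theorems 2.6.4 and 2.6.9.) Let $\mathcal G$ be the convex hull of the indicators of open and closed half-spaces in $\mathbb R^d$, together with the constants 0 and 1. There is $\vartheta=\vartheta(d)<2$ such that $\log\mathcal N(\epsilon,\mathcal G,L^2(\mathsf Q))\le C\epsilon^{-\vartheta}$ for all probability measures $\mathsf Q$ and all $\epsilon>0$.

**(E2)** (Lemma 2.3.1 and Corollary 2.2.5.) Let $\mathcal F$ be separable in the uniform norm and bounded by $U$. Let $\gamma$ be a bounded function, and put $\sigma_n^2=n^{-1}\mathbb P_n\gamma^2$. Then
$$\Big\|\sup_{f\in\mathcal F}|(\mathbb P_n-P)\gamma f|\Big\|_{(q)}\le C_q\|\sigma_n\|_{(q)}\Big\{U+\sup_{\mathsf Q}\int_0^U\sqrt{\log\mathcal N(\epsilon,\mathcal F,L^2(\mathsf Q))}\,d\epsilon\Big\},$$
where $\mathsf Q$ ranges over finitely supported probability measures. This is symmetrization followed by conditional sub-Gaussian chaining, with $\mathsf Q$ proportional to $\gamma^2\,d\mathbb P_n$.

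**Lemma S.2.** *Under (B2), the minimizer in (4) satisfies*
$$\Big\|\big\{\mathrm{Imb}(\hat\gamma)^2+n^{-2}\textstyle\sum_i\hat\gamma_i^2\big\}^{1/2}\Big\|_{(q)}\le C\rho_n.$$

*Proof.* It suffices to exhibit weights with this property. Let $\varrho\le1/c_0$ be the density of $(\lambda\otimes\mathrm{Leb})|_\Omega$ with respect to the law of $(\mathbf Z,\mathbf Y)$. Put $\gamma^\circ=\mathcal Kw_j\varrho$ on $\Omega$ and zero elsewhere, and use the weights $\gamma^\circ(\mathbf Z_i,\mathbf Y_i)$. Then $P\gamma^\circ f=\mathcal Lf$. By Lemma S.1,
$$P|\gamma^\circ|\le C(\log n)^{(d+1)/2},\qquad P(\gamma^{\circ})^2\le Cb^{-p}(\log n)^{d+1},\qquad|\gamma^\circ|\le Cb^{-p}(\log n)^{2d}.$$
For $0\le\zeta\le U$, Bernstein's inequality gives $\|\mathbb P_n\zeta\|_{(q)}\le C(P\zeta+U/n)$. Apply this to $|\gamma^\circ|$ and $(\gamma^\circ)^2$. Since $nb^p$ grows polynomially, (S1) yields
$$\big\|\mathbb P_n|\gamma^\circ|\big\|_{(q)}\le C(\log n)^{(d+1)/2},\qquad\|\sigma_n\|_{(q)}\le C\rho_n,\tag{S2}$$
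where $\sigma_n^2=n^{-1}\mathbb P_n(\gamma^\circ)^2$. This controls the quadratic term. It remains to bound $\mathrm{Imb}(\gamma^\circ)=\sup_{f\in\mathcal M}|(\mathbb P_n-P)\gamma^\circ f|$.

Every member of $\mathcal C$ is a mixture of the indicators in (E1), because $g(\mathbf e^\top\mathbf y)=\int_0^11\{g(\mathbf e^\top\mathbf y)>s\}\,ds$. On a finite set, such a mixture is a finite convex combination. Hence (E1) applies to $\mathcal C$ for finitely supported $\mathsf Q$.

Divide $B$ into $I^p$ equal subcubes. Let $\mathcal P_If$ be the tensor Lagrange interpolant of $f$ in $x$ on each subcube, of degree $\ell$ in each variable and with a fixed pattern of nodes. On a subcube it has the form $\sum_i\mathsf q_i(x)f(x^{(i)},\mathbf y)$. The number of terms and the functions $\mathsf q_i$ are bounded by a constant. Interpolation reproduces Taylor polynomials, so
$$\|f-\mathcal P_If\|_\infty\le C(b/I)^\beta\quad\text{on }B\times\mathcal Y_0,\qquad f\in\mathcal M.\tag{S3}$$
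Each nodal function $f(x^{(i)},\cdot)$ lies in $\mathcal C$. Cover these functions separately, using the $\mathbf y$-marginal of $\mathsf Q$ conditioned on the relevant subcube. This gives
$$\log\mathcal N(\epsilon,\mathcal P_I\mathcal M,L^2(\mathsf Q))\le CI^p\epsilon^{-\vartheta}.\tag{S4}$$

By (S3), $\|\mathcal P_If-\mathcal P_1f\|_\infty\le C'b^\beta$. For $\epsilon\ge2C'b^\beta$, an $\epsilon/2$-cover of $\mathcal P_1\mathcal M$ is therefore an $\epsilon$-cover of $\mathcal P_I\mathcal M$. In that range the factor $I^p$ can be dropped from (S4).

Choose $I=\lceil(\log n)^{(d+1)/(2\beta)}\rceil$. The entropy integral of the uniformly bounded class $\mathcal P_I\mathcal M$ is at most
$$C+CI^{p/2}b^{\beta(1-\vartheta/2)}\le C,$$
because $I$ is polylogarithmic, $b$ decays polynomially and $\vartheta<2$. By (E2) and (S2), the imbalance over $\mathcal P_I\mathcal M$ has $L^q$ norm at most $C\rho_n$. By (S2) and (S3), replacing $f$ by $\mathcal P_If$ changes the imbalance by at most $C(b/I)^\beta(\log n)^{(d+1)/2}\le C\rho_n$ in $L^q$. ∎

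**Proof of Theorem 4.2.** Put $\tau(z)=\tau_{g_z}\ge\kappa$ and $\boldsymbol\theta(z)=\tau(z)\bar{\mathbf e}(z)$. Fix $z_0$ and $j$, and write $m_0(x,\mathbf y)=m((x,v_0),\mathbf y)$.

For $0<\epsilon\le1/16$, the function $\epsilon^{-1}\int_0^\epsilon m_0(x,\mathbf y+s\mathbf 1)\,ds$ has the form (2) with a $(1/\epsilon)$-Lipschitz link. It retains the Hölder bound in $x$, so it is jointly continuous and belongs to $\mathcal M$. As $\epsilon\downarrow0$, it converges boundedly and pointwise to $m_0$, by right continuity of the links. Consequently,
$$\Big|n^{-1}\sum_i\hat\gamma_im_0(x_i,\mathbf Y_i)-\mathcal Lm_0\Big|\le\mathrm{Imb}(\hat\gamma).$$
Given all the $(\mathbf Z_i,\mathbf Y_i)$, the weights are fixed and the $S_i\in[0,1]$ are independent with means (2). By Hoeffding's inequality, the centered weighted sum has conditional $L^q$ norm at most $Cn^{-1}(\sum_i\hat\gamma_i^2)^{1/2}$. Lemma S.2 now gives
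$$\|\hat\theta_j(z_0)-\mathcal Lm_0\|_{(q)}\le C\rho_n.\tag{S5}$$

Since $g_z(t)=m(z,t\mathbf 1)$ and $\|\phi'\|_1\le2$, condition (B3) implies $\tau(\cdot,v_0)\in\Sigma(\beta,2L)$. Hence $\theta_j(\cdot,v_0)\in\Sigma(\beta,C)$, uniformly in $N$. Integrate the bound of Lemma S.1 against $\Lambda_z$, and then use the reproducing property of $\mathcal K$. This yields
$$|\mathcal Lm_0-\theta_j(z_0)|\le CN^{(d+1)/2}\exp(-N)+Cb^\beta,\tag{S6}$$
which is at most $C\rho_n$ for $N=\lceil\log n\rceil$.

Finally, $\boldsymbol\theta$ is nonnegative and $\|\boldsymbol\theta\|_1=\tau\ge\kappa$. Therefore
$$\|\hat{\mathbf e}-\bar{\mathbf e}\|_1\le\frac{2\|\hat{\boldsymbol\theta}^+-\boldsymbol\theta\|_1}{\|\boldsymbol\theta\|_1}\le\frac2\kappa\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1,$$
including when $\hat{\boldsymbol\theta}^+=0$. Combining this with (S5) and (S6) completes the proof. ∎

The next lemma propagates pointwise errors and $L^2$ errors separately. It uses the regret identity of Murphy (2005) and the margin arguments cited in Section 3.

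**Lemma S.3.** *Assume (A1)–(A5), (M), (V2) and (V3), and run Steps 3–5 with any $\mathcal E$-valued estimator $\hat{\mathbf e}$. Suppose $\|\hat{\mathbf e}(h)-\bar{\mathbf e}(h)\|_1\le u_1(h)+u_2(h)$, where $u_1,u_2\ge0$, $\sup_h\|u_1(h)\|_{(2+\alpha)}\le\rho$ and $\|u_2\|_P=O_p(r)$. Then*
$$R(\hat\pi)=O_p\big(\rho^{1+\alpha}+(r+r_{Y,n}+r_{V,n})^{2(1+\alpha)/(2+\alpha)}\big).$$
*If $u_2=0$ and the regressions are exact, then $\mathbb ER(\hat\pi)\le C\rho^{1+\alpha}$.*

*Proof.* Define $(T_kf)(h)=\max_a\mathbb E[f(\mathbf H_{k+1})\mid\mathbf H_k=h,A_k=a]$. This operator is monotone and subadditive. Write $\varepsilon_k=\widehat Q_k-\mathbb E[\widehat V_{k+1}\mid\mathbf H_k,A_k]$, and set
$$D_K'=Mu_1,\qquad D_K''=Mu_2+\max_a\|\hat{\boldsymbol\mu}(\cdot,a)-\boldsymbol\mu(\cdot,a)\|_2,$$
$$D_k'=T_kD_{k+1}',\qquad D_k''=\max_a|\varepsilon_k(\cdot,a)|+T_kD_{k+1}''\qquad(k<K).$$
Backward induction gives $\max_a|\widehat Q_k-Q_k|\le D_k'+D_k''$.

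There are at most $1/c$ feasible actions at any history. Minkowski's inequality therefore gives $\sup_h\|D_k'(h)\|_{(2+\alpha)}\le C\rho$. Positivity gives $\|\max_a|f(\cdot,a)|\|_P\le c^{-1/2}\|f\|_P$. Together with Jensen's inequality, this shows that $\|D_k''\|_P=O_p(r+r_{Y,n}+r_{V,n})$.

By (A1)–(A5) and telescoping, $R(\pi)=\sum_k\mathbb E^\pi\Delta_k(\mathbf H_k,A_k)$. The law of $(\mathbf H_k,A_k)$ under $\pi$ has density at most $c^{-k}1\{A_k=\pi_k(\mathbf H_k)\}$ relative to its observed law. The gap of a greedy action is at most $2(D_k'+D_k'')$. Hence
$$R(\hat\pi)\le\sum_kc^{-k}\Big(P[\Delta_k1\{\Delta_k\le4D_k'\}]+P[\Delta_k1\{\Delta_k\le4D_k''\}]\Big).$$

For every $t>0$, the second term in parentheses is at most $C_0t^{1+\alpha}+16\|D_k''\|_P^2/t$. Optimizing over $t$ bounds it by $C\|D_k''\|_P^{2(1+\alpha)/(2+\alpha)}$.

For the first term, split according to $\Delta_k\le\rho$ or $2^i\rho<\Delta_k\le2^{i+1}\rho$, $i\ge0$. By Fubini's theorem, Markov's inequality at each fixed history, and (M), its expectation over the training sample is at most
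$$C_0\rho^{1+\alpha}+C\sum_{i\ge0}(2^{i+1}\rho)^{1+\alpha}\,2^{-i(2+\alpha)}\le C\rho^{1+\alpha}.$$
Both conclusions follow. ∎

**Proof of Theorem 4.3.** Apply Lemma S.3 with $u_1=\|\hat{\mathbf e}-\bar{\mathbf e}\|_1$ and $u_2=0$. Theorem 4.2 with $q=2+\alpha$ allows $\rho=C\rho_n$. The first display of the theorem is the case $\alpha=0$. ∎

## S.2 The Lower Bound

We construct a perturbation of the preference law that moves its mean but barely moves the rating surface. Obtaining measures with prescribed moments by duality follows Lepski et al. (1999). The reciprocal link $g_0$ is chosen so that a single set of moments works along the whole diagonal. We extend $g_0$ by constants outside $[0,1]$. It takes values in $[1/4,3/4]$, and $g_0(5/8)-g_0(3/8)=16/143>1/10$. Let $\mathbf u_1,\dots,\mathbf u_d$ be the coordinate vectors.

**Lemma S.4.** *There is $C_1=C_1(d)>1$ with the following property. For every odd $N$, there are a probability measure $\Lambda_0$ on $\mathcal E$ with mean $\mathbf 1/d$ and a signed measure $\nu$ such that*
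$$\nu(\mathcal E)=0,\qquad\int\mathbf e\,d\nu=\mathbf u_1-\mathbf u_d,\qquad|\nu|\le C_1^N\Lambda_0.$$
*Moreover, on $[0,1]^d$ the function $F(\mathbf y)=\int g_0(\mathbf e^\top\mathbf y)\,d\nu$ satisfies $|F|\le2$ and $\int F^2\,d\mathbf y\le CN^{-(d+1)}$.*

*Proof.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. For $\xi\in\mathbb R^{d-1}$, put
$$f(\xi)=\xi_1\prod_{i=1}^{d-1}\Big\{\frac{\mathsf T_N(\xi_i)}{N\xi_i}\Big\}^2=\sum_\iota f_\iota\xi^\iota.$$
Since $N$ is odd, this is a polynomial of degree at most $D=2(d-1)N$. Its constant term is zero and its linear part is $\xi_1$. On $[-1,1]$ we have $|\mathsf T_N(s)|=|\sin(N\arcsin s)|\le\min(1,N|s|)$. Hence, on $[-1,1]^{d-1}$,
$$|f|\le1,\qquad\int f^2\le CN^{-3}N^{-(d-2)}=CN^{-(d+1)}.\tag{S7}$$

Bernstein's growth inequality states that a polynomial of degree at most $k$, bounded by one on $[-1,1]$, is bounded by $(1+\sqrt2)^k$ on the complex unit disc. Apply it in each variable and then use Cauchy's estimate. A polynomial of degree at most $k$ that is bounded by one on $[-1,1]^{d-1}$ thus has all its coefficients bounded by $B_1^k$, where $B_1=3^{d-1}$.

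Put $B_2=2^{d-1}B_1^3$ and $r=1/(2B_2d^2)$. On polynomials in $s\in[-r,r]^{d-1}$ of degree at most $2D$, define a linear functional by
$$\mathcal T(s^\iota)=(-1)^{|\iota|+1}f_\iota\,\iota!/|\iota|!.$$
It vanishes on monomials with $|\iota|>D$. The coefficient bound shows that its norm, relative to the uniform norm, is at most
$$(D+1)^{d-1}\,B_1^D\,B_1^{2D}r^{-D}\le(B_2/r)^D.$$
By the Hahn–Banach and Riesz theorems, $\mathcal T$ is represented by a signed measure $\nu$ on $[-r,r]^{d-1}$ with total variation $\|\nu\|\le(B_2/r)^D$.

Identify $s$ with $\mathbf e=\mathbf 1/d+(s,-\sum_is_i)$, which lies in $\mathcal E$. The values of $\mathcal T$ in degrees zero and one give $\nu(\mathcal E)=0$ and $\int\mathbf e\,d\nu=\mathbf u_1-\mathbf u_d$. Let $\Lambda_0$ be the average of $|\nu|/\|\nu\|$ and its reflection under $s\mapsto-s$. It has mean $\mathbf 1/d$, and $|\nu|\le2\|\nu\|\Lambda_0\le C_1^N\Lambda_0$ for a suitable $C_1$.

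For $\xi\in[-1,1]^{d-1}$ we have $|s^\top\xi|\le dr\le1/2$. Expanding the geometric series through degree $2D$ gives
$$-\int\frac{\nu(ds)}{1+s^\top\xi}=f(\xi)+\mathrm{rem}(\xi),\qquad|\mathrm{rem}(\xi)|\le\|\nu\|(dr)^{2D}\le2^{-D}.$$
For $\mathbf y\in[0,1]^d$, let $\bar y$ be the mean of its coordinates and put $\xi_i=(y_i-y_d)/(1+\bar y)\in[-1,1]$. Then $1+\mathbf e^\top\mathbf y=(1+\bar y)(1+s^\top\xi)$, so
$$F(\mathbf y)=\frac{f(\xi)+\mathrm{rem}(\xi)}{1+\bar y}.$$
Thus $|F|\le2$. Since $d\mathbf y=(1+\bar y)^{d-1}d\bar y\,d\xi$, (S7) gives $\int F^2\le CN^{-(d+1)}+2\cdot4^{-D}\le CN^{-(d+1)}$. ∎

**Proof of Theorem 4.4.** We use Assouad's hypercube argument. Let $N$ be the largest odd integer with $C_1^N\le b^{-\beta}$. For large $n$, $N$ is at least a constant multiple of $\log n$. Take $\Lambda_0$, $\nu$ and $F$ from Lemma S.4. Put $\delta=c_1b^\beta$, where the constant $c_1\in(0,1]$ is chosen below.

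*Preferences.* Let $\mathbf Z=\mathbf X_1$ be uniform on $[0,1]^p$. Select $I=\lceil b^{\alpha\beta-p}\rceil\le b^{-p}$ cubes of the partition, with centers $x^{(1)},\dots,x^{(I)}$. Let $G_i$ be the concentric cube of side $b/2$, and let $G=\bigcup_iG_i$. Since $\alpha\beta\le p$, the volume of $G$ satisfies
$$2^{-p}b^{\alpha\beta}\le|G|\le2b^{\alpha\beta}.\tag{S8}$$
Fix a smooth function $0\le\chi\le1$ that is supported in $(-1/2,1/2)^p$ and equals one on $[-1/4,1/4]^p$. When $p=0$, take $\chi=1$. For $\omega\in\{-1,1\}^I$, define
$$t_\omega(x)=\delta\sum_i\omega_i\,\chi\{(x-x^{(i)})/b\},\qquad\Lambda_x^\omega=\Lambda_0+t_\omega(x)\nu.$$
These are probability measures because $\delta C_1^N\le1$. Their posterior means and rating surfaces are
$$\bar{\mathbf e}_\omega(x)=\mathbf 1/d+t_\omega(x)(\mathbf u_1-\mathbf u_d),\qquad m_\omega(x,\mathbf y)=\int g_0(\mathbf e^\top\mathbf y)\,d\Lambda_0+t_\omega(x)F(\mathbf y).$$
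By scaling, $t_\omega\in\Sigma(\beta,Cc_1)$. Since $|F|\le2$, condition (B3) holds with $L=1$ when $c_1$ is small.

*Actions and outcomes.* All actions are independent fair signs, and all other history variables are constant. Only the last action affects the outcome. Given $\mathbf X_1=x$ and last action $a$, draw $\mathbf Y$ independently of $\mathbf E$ from the density
$$1+\tfrac a2\,1_G(x)\,(y_1-y_d),\qquad\mathbf y\in[0,1]^d.\tag{S9}$$
Let $S$ be Bernoulli with mean $g_0(\mathbf E^\top\mathbf Y)$. Conditions (A1)–(A5) and (B1) hold. Averaging over $a$ makes $\mathbf Y$ uniform given $x$, so (B2) holds with $c_0=1$.

Direct integration gives
$$\boldsymbol\mu(x,a)=\tfrac12\mathbf 1+\tfrac{a}{24}1_G(x)(\mathbf u_1-\mathbf u_d),\qquad Q_K(x,a)=\tfrac12+\tfrac a{12}1_G(x)\,t_\omega(x).$$
On $G_i$, the optimal last action is $\omega_i$ and the other action has gap $\delta/6$. All remaining gaps are zero. By (S8), (M) holds with $C_0=2(6/c_1)^\alpha$.

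*Testing.* Let $\omega$ and $\omega'$ differ in one coordinate. Their observed-data laws differ only in the conditional Bernoulli law of $S$, whose mean lies in $[1/4,3/4]$. Therefore
$$\mathrm{KL}(P_\omega^n,P_{\omega'}^n)\le\frac{16}3\,n\,b^p(2\delta)^2\int F^2\le Cc_1^2\,\frac{nb^{2\beta+p}}{N^{d+1}}\le Cc_1^2.$$
The last step uses $nb^{2\beta+p}\le(\log n)^{d+1}$. Choose $c_1$ so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

An estimated regime determines a last action $\hat a(x)$, and its regret is
$$R=\frac\delta6\sum_i\big|\{x\in G_i:\hat a(x)\ne\omega_i\}\big|\le R_{\max}:=\frac{\delta|G|}6.$$
For $x\in G_i$, the error probabilities under two models that differ only in coordinate $i$ sum to at least $1/2$. Hence the average of $\mathbb E_\omega R$ over $\omega$ is at least $R_{\max}/4$. Since $\mathbb ER\le R_{\max}/8+R_{\max}P(R\ge R_{\max}/8)$, some $\omega$ satisfies $P_\omega(R\ge R_{\max}/8)\ge1/8$. By (S1) and (S8), $R_{\max}$ is at least a constant multiple of $\rho_n^{1+\alpha}$. ∎

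## S.3 Safeguarded and Ordinal Variations

**Proof of Corollary 4.5.** Put $f=\|\tilde{\mathbf e}-\hat{\mathbf e}\|_2^2\le2$. Given the training sample, its validation average has variance at most $2Pf/n$. Using $|\sqrt u-\sqrt{u'}|\le|u-u'|/\sqrt{u'}$, we find that the validation norm and the $L^2(P)$ norm of $\tilde{\mathbf e}-\hat{\mathbf e}$ differ by $O_p(n^{-1/2})$. By Theorem 4.2, with probability tending to one, both this difference and $\|\hat{\mathbf e}-\bar{\mathbf e}\|_P$ are at most $t_n\rho_n/4$.

Work on that event. If $\tilde{\mathbf e}$ is accepted, then $\|\tilde{\mathbf e}-\bar{\mathbf e}\|_P\le3t_n\rho_n/2$. If it is rejected, then $\|\tilde{\mathbf e}-\bar{\mathbf e}\|_P\ge t_n\rho_n/2\ge\|\hat{\mathbf e}-\bar{\mathbf e}\|_P$. In both cases,
$$\|\check{\mathbf e}-\bar{\mathbf e}\|_P\le\min\{\|\tilde{\mathbf e}-\bar{\mathbf e}\|_P,\ 3t_n\rho_n/2\}.$$
Apply Lemma S.3 with $u_1=0$. ∎

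**Proof of Proposition 4.6.** At a grid point $\mathbf y$, let $\bar w_j(\mathbf y)$ be the average of $w_j$ over $\mathbf y+[0,1/J)^d$. The modified functional (3) integrates $\mathcal K\bar w_jf$ against Lebesgue measure in $x$ and the uniform measure on the grid. The function $\bar w_j$ vanishes outside $\mathcal Y_0$. By Jensen's inequality, its $L^1$, $L^2$ and uniform norms are no larger than those of $w_j$. The proofs of Lemma S.2 and (S5) therefore apply with the grid measure in place of Lebesgue measure.

Rounding adds one bias term. Since $\mathbf y-\mathbf 1/J\le[\mathbf y]\le\mathbf y$ and $m$ is nondecreasing in each outcome,
$$0\le m(z,\mathbf y)-m(z,[\mathbf y])\le m(z,\mathbf y)-m(z,\mathbf y-\mathbf 1/J).$$
Along any line parallel to $\mathbf 1$, the right side integrates in $t$ to at most $1/J$, because $m$ is monotone with values in $[0,1]$. As $w_j=\phi\Psi$ and $0\le\phi\le1$, the added bias is at most $C\|\Psi\|_1/J$. With (S6), the total bias is at most
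$$CN^{(d+1)/2}\{\exp(-N)+1/J\}+Cb^\beta\le C\{\rho_n+J^{-1}(\log J)^{(d+1)/2}\}.$$
The normalization step and Lemma S.3 are unchanged, which proves the upper bounds.

For the converse, take $p=0$ and fair binary actions. Draw an outcome from (S9) with $1_G=1$, and round it down to the grid. Consider the two deterministic preferences and the rating
$$\mathbf e^\pm=\frac{\mathbf u_1+\mathbf u_d}2\pm\frac{\mathbf u_1-\mathbf u_d}{8J},\qquad S=1\Big\{\mathbf E^\top\mathbf Y\ge\frac12+\frac1{4J}\Big\}.$$
Both models satisfy the assumptions with $c_0=\kappa=1$.

The quantity $(Y_1+Y_d)/2$ is a multiple of $1/(2J)$, so it lies at least $1/(4J)$ from the threshold. Each of the two utilities differs from it by at most $1/(8J)$. Hence the two models produce identical data.

A uniform variable and its rounded value have covariance $(1-J^{-2})/12\ge1/16$. The optimal last action under $\mathbf e^\pm$ is therefore $\pm1$, with gap $(1-J^{-2})/(48J)\ge1/(64J)$. The expected regrets of any learner under the two models sum to this gap, so one of them is at least $1/(128J)$. ∎
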